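\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathrm{T}}

\title{\bf An optimal Sylvester's criterion for positive semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sylvester's criterion uses $m$ determinants to test whether an $m\times m$ matrix is positive definite (PD), but $2^m-1$ to test whether it is positive semidefinite (PSD). Zhang and Ding (2025) lowered the second number by letting the choice of determinants depend on the matrix. We ask how many are needed when the list is fixed in advance, as in the classic criterion, and minors may be taken in any bases. For Hermitian matrices the answer is exactly $(m^3+5m)/6$. We give an explicit list of this length and prove that the signs of no shorter list suffice. The same list works for real symmetric matrices, where $m^3/24-O(m^2)$ determinants are necessary. The order $m^3$ remains attainable if the criterion may only ask that every determinant be nonnegative. We apply these results to matrix completion and semidefinite programs. We also show that a linear matrix inequality in $d\ge3$ variables can be replaced by $d(d-1)/2+1$ polynomial inequalities, and in general by no fewer.
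\end{abstract}

\noindent{\bf Keywords}: Grassmannian; matrix completion; positive semidefinite; principal minor; spectrahedron

\section{Sylvester's criterion with a fixed list and our new result}

\subsection{Review of existing criteria}

Let $\F$ be $\R$ or $\C$, and let $X$ be an $m\times m$ Hermitian matrix over $\F$. For $\F=\R$ this means a real symmetric matrix. We write $a:b$ for $\{a,\dots,b\}$, which is empty if $b<a$, and $X_{I,J}$ for the submatrix with rows $I$ and columns $J$. Let $\Delta_r=\det(X_{1:r,1:r})$. The following result is classical; see Horn and Johnson (2012) and Prussing (1986).

\begin{theorem}[Sylvester's criterion]\label{thm:classic}
(i) $X$ is PD if and only if $\Delta_1,\dots,\Delta_m>0$. (ii) $X$ is PSD if and only if $\det(X_{I,I})\ge0$ for all nonempty $I\subseteq 1:m$.
\end{theorem}

Zhang and Ding (2025) addressed the exponential length of (ii). They showed that it is enough to check one ``inner-saturated'' minor for each of the $m(m+1)/2$ consecutive principal submatrices. These minors are selected by finding maximal independent sets of columns, and every principal minor is selected for some $X$. When $X$ has unknown entries, the selection becomes a case analysis. Their treatment of a $4\times4$ semidefinite program, for instance, has five cases.

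Two other tests are standard. Pivoted Cholesky factorization also makes choices that depend on $X$. The coefficients of the characteristic polynomial give $m$ inequalities, but these are sums involving all $2^m-1$ principal minors; see Futorny et al.\ (2007) for related tests. Both are efficient numerically. Neither tells us how many individual determinants a criterion like Theorem \ref{thm:classic}(ii) must contain.

We will see that no principal minor can be dropped from Theorem \ref{thm:classic}(ii). However, being PSD does not depend on a basis, so it is natural to allow principal minors in other bases.

\begin{definition}
Let $B$ be an $m\times r$ matrix over $\F$ with independent columns. We call $\det(B^*XB)$ a Gram minor of order $r$. A finite list of Gram minors, chosen independently of $X$, is decisive if their signs, each in $\{+,0,-\}$, determine whether $X$ is PSD.
\end{definition}

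The rule that reads the signs is arbitrary. Let $N_\F(m)$ be the least length of a decisive list.

\subsection{Statement of the new result}

For a positive integer $j$, let
\[
v_j=(1,2^j,2^{2j},\dots,2^{(m-1)j})^\T .
\]

\begin{definition}\label{def:list}
For integers $i\ge1$ and $a,b\ge0$ with $i+a+b\le m-1$, let
\[
D_{i,a,b}=\det(B^\T XB),\qquad B=(v_{im-a},v_{im-a+1},\dots,v_{im+b}).
\]
The list $\mathcal L_m$ consists of $\Delta_1,\dots,\Delta_m$ and all the $D_{i,a,b}$. Each member of order at least two has a predecessor. That of $\Delta_r$ is $\Delta_{r-1}$. That of $D_{i,a,b}$ is $D_{i,a,b-1}$ if $b>0$, and $D_{i,a-1,0}$ if $b=0$.
\end{definition}

The $D_{i,a,b}$ are consecutive principal minors of the single matrix $(v_j^\T Xv_k)_{j,k}$. The list has $r(m-r)+1$ members of order $r$, and $m+\binom{m+1}{3}=(m^3+5m)/6$ members in all.

\begin{theorem}\label{thm:main}
For a real symmetric or complex Hermitian $m\times m$ matrix $X$, the following are equivalent:

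(i) $X$ is PSD;

(ii) every member of $\mathcal L_m$ is nonnegative, and every member whose predecessor is zero is itself zero.
\end{theorem}

For $m=20$, this uses $1{,}350$ determinants in place of $1{,}048{,}575$. The next theorem shows that for Hermitian matrices the list is as short as possible, separately in each order.

\begin{theorem}\label{thm:lower}
For each $1\le r\le m$, a decisive list contains at least $r(m-r)+1$ minors of order $r$ if $\F=\C$, and at least $\lfloor r/2\rfloor\lfloor (m-r)/2\rfloor+1$ if $\F=\R$. Consequently,
\[
N_\C(m)=\frac{m^3+5m}{6},\qquad
\frac{(m-1)(m-2)(m-3)}{24}<N_\R(m)\le\frac{m^3+5m}{6}.
\]
The lower bounds remain valid if the list may contain nonprincipal minors $\operatorname{Re}\det(C^*XB)$, where $B$ and $C$ are arbitrary $m\times r$ matrices over $\F$.
\end{theorem}

In particular, the classic criterion for Hermitian PSD matrices has optimal length exactly when $m\le3$.

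Both theorems rest on a reduction to covering Grassmannians by affine charts, and that covering problem has been studied for other purposes. The vectors $v_j$ come from the rank condensers of Forbes and Shpilka (2012); see Forbes and Guruswami (2015) for the sharp count and its history. The obstructions to covering that we use, dimension over $\C$ and cup products over $\R$, have their counterparts in the work of Brockett and Byrnes (1981) and Byrnes (1983) on pole placement.

\section{Toward a characterization of fixed criteria}

\subsection{Theoretical results}

We identify a list of Gram minors with the list of its matrices $B$.

\begin{definition}
A list is $r$-covering if, for every $r\times m$ matrix $Q$ over $\F$ of rank $r$, it has a member $B$ of order $r$ with $QB$ invertible. It is nested if each member $B$ of order $r\ge2$ is assigned a predecessor in the list, of order $r-1$, whose column space lies in that of $B$.
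\end{definition}

\begin{proposition}\label{prop:char}
(i) A decisive list is $r$-covering for every $1\le r\le m$. (ii) A nested list that is $r$-covering for every $1\le r\le m$ is decisive, by the rule in Theorem \ref{thm:main}(ii).
\end{proposition}

Let $Q$ consist of the rows of the identity matrix indexed by $I$. Part (i) then shows that a decisive list of ordinary principal minors must contain $\det(X_{I,I})$. So the change of basis is essential.

The constant $1/24$ in Theorem \ref{thm:lower} is attained for real matrices if $B$ may have entries in the quaternions $\HH$. Then $B^*XB$ is a quaternionic Hermitian matrix, and $\det$ denotes its Moore determinant, the product of its real eigenvalues.

\begin{proposition}\label{prop:quat}
For real symmetric $X$ and quaternionic $B$, the least length of a decisive list is $m^3/24+O(m^2)$.
\end{proposition}

\subsection{Criteria by nonnegativity alone}

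Theorem \ref{thm:main} distinguishes zero from positive determinants. For optimization it is more convenient to have only inequalities of the form $\det\ge0$. We give two such criteria.

For the explicit one, let $M=\lfloor m^2/4\rfloor+m$ and $G=(v_j^\T Xv_k)_{j,k\in1:M}$. Let $\lambda(x)$ be the largest power of two dividing $x$. Let $\mathcal S$ consist of all sets $\{x,\dots,y-1\}\cup\{j\}$ with
\[
1\le x\le y\le M+1,\qquad y-x<m,\qquad j\in1:M,
\]
such that $x-2\ell\le j<x$ or $y\le j<y+2\ell$, where $\ell=\max\{\lambda(x),\lambda(y)\}$. Below, ``generic'' means outside the zero set of some nonzero polynomial in the real coordinates.

\begin{theorem}\label{thm:nonneg}
(i) Let $n=\lceil m(m+1)/4\rceil$ if $\F=\R$, and $n=\lceil m^2/3\rceil$ if $\F=\C$. Generic $m\times m$ matrices $A_1,\dots,A_n$ over $\F$ have the following property: every Hermitian $X$ is PSD if and only if all leading principal minors of $A_1^*XA_1,\dots,A_n^*XA_n$ are nonnegative.

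(ii) $X$ is PSD if and only if $\det(G_{S,S})\ge0$ for all $S\in\mathcal S$. Moreover, $|\mathcal S|=O(m^3\log m)$.
\end{theorem}

Testing only the leading principal minors for nonnegativity is a well-known mistake. Part (i) says that this test becomes correct when repeated in $n$ fixed bases. The minors of order $m$ all have the same sign, so $(m-1)n+1$ determinants suffice. For real matrices this is $m^3/4+O(m^2)$, and the $A_j$ can be taken to have integer entries. By Theorem \ref{thm:lower}, the number of determinants and the number of bases are both of optimal order.

We have not determined the best leading constant for criteria by nonnegativity alone, nor the one for $N_\R(m)$.

\subsection{Example: $4\times4$ matrix}

Besides $\Delta_1,\dots,\Delta_4$, the list $\mathcal L_4$ contains the Gram minors of the vectors $v_j$ indexed by
\[
\{4\},\ \{8\},\ \{12\},\quad 3:4,\ \ 4:5,\ \ 7:8,\ \ 8:9,\quad 2:4,\ \ 3:5,\ \ 4:6 .
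\]
These $14$ determinants are optimal for Hermitian matrices.

For real matrices, $13$ suffice. Identify $\R^4$ with $\C^2$ and take the real basis $(1,0)$, $(0,1)$, $(\mathrm i,\mathrm i)$, $(1,\mathrm i)$. Add the four complex lines spanned by these vectors, which have slopes $0,\infty,1,\mathrm i$. Add the real hyperplanes with normals $(0,1)$, $(1,0)$, $(\mathrm i,-\mathrm i)$, $(1,-\mathrm i)$, and the whole space. The resulting list is nested. It is $1$-covering and $3$-covering because the vectors and the normals each form a real basis. The slopes of the complex lines that meet a given real plane nontrivially form a point or a circle in the Riemann sphere. No circle contains $0,\infty,1,\mathrm i$, so the list is also $2$-covering. Proposition \ref{prop:char} gives $N_\R(4)\le13<N_\C(4)$.

\section{Application 1: PSD matrix completion}

If only a few entries of $X$ are unknown, fewer bases are needed.

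\begin{proposition}\label{prop:family}
Let $\mathcal X$ be a semialgebraic set of real symmetric $m\times m$ matrices, of dimension $d$. For generic $A_1,\dots,A_{d+1}$, a matrix $X\in\mathcal X$ is PSD if and only if all leading principal minors of all the $A_j^\T XA_j$ are nonnegative.
\end{proposition}

Consider a partially observed symmetric matrix with $d$ unknowns. Its PSD completions are then the solutions of a single system of $(d+1)(m-1)+1$ determinant inequalities. This holds for every pattern of missing entries, chordal or not, and needs no case analysis on ranks.

The number $d+1$ in Proposition \ref{prop:family} cannot be lowered when $d<m$. Let $\mathcal X$ consist of the matrices $-qq^\T$, with $q$ a unit vector in a fixed $(d+1)$-dimensional subspace. Given $d$ matrices $A_j$, some such $q$ is orthogonal to all their first columns. All the leading minors then vanish, although $-qq^\T$ is not PSD.

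\section{Application 2: nonlinear semidefinite program}

Consider minimizing a nonlinear function of $\theta\in\R^d$ subject to a real symmetric matrix $X(\theta)$ being PSD. Theorem \ref{thm:nonneg} turns this into one program with $O(m^3)$ scalar determinant constraints, in place of a separate program for each pattern of ranks.

One can also allow arbitrary polynomials as constraints and ask for a bound in terms of $d$ alone. A set defined by finitely many polynomial inequalities $g\ge0$ is called basic closed. By the theorem of Br\"ocker and Scheiderer, such a subset of $\R^d$ needs at most $d(d+1)/2$ inequalities, whereas a set defined by strict inequalities, such as a PD constraint, needs at most $d$. Averkov and Br\"ocker (2012) proved that $d$ inequalities suffice for polyhedra. They raised the question of the bound for sets of constant local dimension, and reported Pauluhn's bounds $2$ and $4$ for $d=2$ and $d=3$. The next theorem gives the exact bound and shows that linear PSD constraints attain it.

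\begin{theorem}\label{thm:lmi}
Let $d\ge3$, and let $X(\theta)$ be a real symmetric matrix of any size with entries affine in $\theta\in\R^d$. Then $\{\theta:X(\theta)\text{ is PSD}\}$ can be defined by $d(d-1)/2+1$ polynomial inequalities $g\ge0$. For some $X(\theta)$, this set is compact, has nonempty interior, and cannot be defined by fewer. The upper bound also holds for every basic closed subset of $\R^d$ that is the closure of its interior.
\end{theorem}

Thus, measured in the number of variables, PD constraints cost linearly many inequalities and PSD constraints can cost quadratically many, whatever polynomials are used.

\section{Proofs}

We use two standard facts throughout. First, a Hermitian $X$ of rank $r\ge1$ can be written as $Q^*HQ$, where $Q$ is $r\times m$ of rank $r$ and $H$ is Hermitian and invertible. For $B$ of order $r$,
\begin{equation}\label{eq:factor}
\det(B^*XB)=|\det(QB)|^2\det(H).
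\end{equation}
Second, let $P$ be a semialgebraic set, and let $E_p\subseteq\R^L$, $p\in P$, be a semialgebraic family in which every $E_p$ has codimension greater than $\dim P$. Then $\bigcup_pE_p$ has dimension less than $L$, so a generic point lies in no $E_p$ (Bochnak et al., 1998). We call this the dimension count.

\subsection{Lemmas}

The first lemma is the rank condenser of Forbes and Shpilka (2012), with the sharp degree count. We include the proof because we also use the value at zero.

\begin{lemma}\label{lem:wronski}
Let $Q$ be an $r\times m$ complex matrix of rank $r$. At most $r(m-r)$ of the numbers
\[
\det(Q_{1:r,1:r}),\qquad \det(Qv_j,\dots,Qv_{j+r-1})\quad(j=1,2,\dots)
\]
are zero.
\end{lemma}

\begin{proof}
Let $v(z)=(1,z,\dots,z^{m-1})^\T$, and index the columns of $Q$ by $0:(m-1)$. Write $Q_I$ for the submatrix with columns $I$, and $s(I)$ for the sum of the elements of $I$. The Cauchy--Binet formula gives
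\[
P(z):=\det\big(Qv(z),Qv(2z),\dots,Qv(2^{r-1}z)\big)=\sum_{|I|=r}\det(Q_I)\,c_I\,z^{s(I)},
\]
where $c_I=\prod_{i<i'\text{ in }I}(2^{i'}-2^i)\neq0$.

If $\det(Q_I)\ne0$, then the $k$th element of $I$ is at least the $k$th pivot position in the row echelon form of $Q$. So the set of pivots is the unique minimizer of $s(I)$ among such $I$, and $P\ne0$.

We always have $\binom r2\le s(I)\le\binom r2+r(m-r)$, with equality on the left only for $I=0:(r-1)$. Hence $P(z)/z^{\binom r2}$ is a nonzero polynomial of degree at most $r(m-r)$. Up to nonzero factors, the numbers in the lemma are its values at $0$ and at the points $2^j$.
\end{proof}

\begin{lemma}\label{lem:blind}
Consider finitely many real polynomials of degree less than $r$ on the space of $r\times r$ Hermitian matrices over $\F$. There are a PD matrix $H_+$ and a non-PSD matrix $H_-$ such that each polynomial has the same sign at $H_+$ and at $H_-$.
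\end{lemma}

\begin{proof}
The case $r=1$ is trivial, so let $r\ge2$. Suppose a polynomial $g$ of degree less than $r$ vanishes on all singular PSD matrices. For a unitary $U$ over $\F$, the polynomial $g(U\operatorname{diag}(t_1,\dots,t_r)U^*)$ vanishes whenever one $t_i$ is zero and the others are positive. It is therefore divisible by $t_1\cdots t_r$, and its degree forces it to be zero. By the spectral theorem, $g=0$.

So for each nonzero $g$ in the collection, $g(Z^*Z)$ is a nonzero polynomial in the real coordinates of the $(r-1)\times r$ matrix $Z$. Choose $Z$ at which none of these vanishes. Then $H_\pm=Z^*Z\pm\epsilon I$ have the required properties for small $\epsilon>0$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $B_1,\dots,B_N$ be $m\times r$ matrices over $\F$. Suppose that for every $r\times m$ matrix $Q$ over $\F$ of rank $r$, some $QB_j$ is invertible. Then $N>r(m-r)$ if $\F=\C$, and $N>\lfloor r/2\rfloor\lfloor(m-r)/2\rfloor$ if $\F=\R$. The second bound also holds for real $Q$ and quaternionic $B_j$.
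\end{lemma}

\begin{proof}
Invertibility of $QB_j$ depends only on the row space of $Q$. It defines an open subset $U_j$ of the Grassmannian $\mathrm{Gr}_r(\F^m)$, and the $U_j$ form a cover.

Let $\F=\C$. By the Cauchy--Binet formula, $\det(QB_j)$ is a linear form in the Pl\"ucker coordinates. The Grassmannian is a projective variety of dimension $r(m-r)$, so any $r(m-r)$ linear forms have a common zero on it. Hence $N>r(m-r)$.

Let $\F=\R$, and put $a=\lfloor r/2\rfloor$ and $b=\lfloor(m-r)/2\rfloor$. We may assume $ab>0$. The even-degree part of $H^*(\mathrm{Gr}_r(\R^m);\mathbb Q)$ is the ring
\[
\mathbb Q[p_1,\dots,p_a,\bar p_1,\dots,\bar p_b]\big/\big((1+p_1+\dots+p_a)(1+\bar p_1+\dots+\bar p_b)=1\big),
\]
with one relation in each degree, where the $p_i$ are the Pontryagin classes of the tautological bundle $E$. This is due to Leray, Borel and Takeuchi; see He (2016, Corollary 5.26). With degrees halved, it is the cohomology ring of $\mathrm{Gr}_a(\C^{a+b})$, and $p_1$ corresponds up to sign to the hyperplane class. Therefore $p_1^{ab}\ne0$.

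Identify the fibre of $E$ with $\R^m/\ker Q$. Over $U_j$, the columns of $B_j$ trivialize $E\otimes_\R\HH$, which as a real bundle is $E^{\oplus4}$. Rationally, $p_1(E^{\oplus4})=4p_1$. Thus $p_1$ restricts to zero on $U_j$, and lifts to cohomology relative to $U_j$. The product of the $N$ lifts lies in cohomology relative to $\bigcup_jU_j$, which is zero. So $p_1^N=0$ and $N>ab$.
\end{proof}

\begin{lemma}\label{lem:codim}
Let $\beta=\dim_\R\F$. For Hermitian $X$, let $E_X$ be the set of $m\times m$ matrices $A$ over $\F$ such that all leading principal minors of $A^*XA$ are nonnegative. If $X$ is not PSD, then $E_X$ has real codimension at least $1$. If $X$ has at least two negative eigenvalues, then $E_X$ has real codimension at least $\beta+1$.
\end{lemma}

\begin{proof}
Let $A\in E_X$ have columns $a_1,\dots,a_m$. Since $X$ is not PD, some leading minor of $A^*XA$ is zero. Let $k$ be the order of the first one. It suffices to bound the codimension for each $k$, with $W=(a_1,\dots,a_{k-1})$ held fixed.

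The matrix $W^*XW$ is PD by Theorem \ref{thm:classic}(i). Put
\[
Y=X-XW(W^*XW)^{-1}W^*X,
\]
with $Y=X$ if $k=1$. Then $YW=0$, and $Y$ agrees with $X$ on the $X$-orthogonal complement of the columns of $W$. So $Y$ has as many negative eigenvalues as $X$. The $k$th leading minor is $\det(W^*XW)\,a_k^*Ya_k$. Hence $a_k^*Ya_k=0$, which is a nontrivial polynomial condition on $a_k$. This proves the first claim.

Now suppose $X$ has at least two negative eigenvalues. Then $\operatorname{rank}Y\ge2$ and $k-1\le m-2$. The leading minor of order $k+1$ equals
\[
-\det(W^*XW)\,|a_k^*Ya_{k+1}|^2,
\]
so $a_k^*Ya_{k+1}=0$. The case $Ya_k=0$ has codimension at least $2\beta\ge\beta+1$. In the case $Ya_k\ne0$, there is one real condition on $a_k$, and then there are $\beta$ real conditions on $a_{k+1}$.
\end{proof}

The last lemma is a version of the extremal examples for the Br\"ocker--Scheiderer bound (Scheiderer, 1989). We need one defined by quadratic polynomials, so we give the details.

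\begin{lemma}\label{lem:stack}
Let
\[
T=\{x\in[0,e+1]^e:\ x_k(x_i-k)\ge0\text{ for all }1\le i<k\le e\}.
\]
Every description of $T$ by polynomial inequalities $g\ge0$ uses at least $e(e+1)/2$ nonzero polynomials.
\end{lemma}

\begin{proof}
Let $V_k=\{x:x_{k+1}=\dots=x_e=0\}$. It suffices to show, for each $k\in1:e$, that at least $k$ of the polynomials vanish identically on $V_{k-1}$ but not on $V_k$.

On $V_k$, use the coordinates $t_i=x_i-k$ for $i<k$, and $t_k=x_k$. Near $t=0$, the set $T\cap V_k$ is the union of the nonnegative orthant and the hyperplane $t_k=0$. Take an integer $L\ge2$ larger than all the degrees. For $\sigma\in\{\pm1\}^k$ and small $\delta>0$, consider the point with $t_i=\sigma_i\delta^{L^i}$. It lies in $T$ exactly when $\sigma=(1,\dots,1)$.

At these points, each $g$ that is nonzero on $V_k$ has the sign of its unique term $ct^\alpha$ minimizing $\sum_i\alpha_iL^i$. Taking $\sigma=(1,\dots,1)$ gives $c>0$. For every other $\sigma$, some $g$ has $\sigma^\alpha=-1$. So the vectors $\alpha$ span $(\mathbb Z/2)^k$, and at least $k$ of them are nonzero modulo $2$.

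If $g$ does not vanish identically on $V_{k-1}$, then $\alpha_k=0$, and $ct^\alpha$ is also the dominant term of $g|_{t_k=0}$. That restriction is nonnegative near $0$, so all $\alpha_i$ are even. Hence the polynomials with $\alpha$ nonzero modulo $2$ all vanish on $V_{k-1}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main}--\ref{thm:lmi} and Propositions \ref{prop:char}--\ref{prop:family}}

\begin{proof}[Proof of Proposition \ref{prop:char}]
For part (i), we allow members of the more general form $\operatorname{Re}\det(C^*XB)$. Suppose $Q$ has rank $r$ and $QB$ is singular for every member of order $r$. Consider the matrices $X=Q^*HQ$, with $H$ Hermitian of size $r$. Every member of order at least $r$ vanishes on them, because $QB$ has dependent columns. Every other member is a polynomial in $H$ of degree less than $r$. With $H_\pm$ from Lemma \ref{lem:blind}, the matrices $Q^*H_+Q$ and $Q^*H_-Q$ give the same signs on the whole list. The first is PSD and the second is not, so the list is not decisive.

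For part (ii), first let $X$ be PSD. All its Gram minors are nonnegative, and one of them vanishes exactly when $X$ is not PD on the corresponding column space. This property passes to larger subspaces, so the rule holds.

Conversely, suppose the rule holds and $X\ne0$. Let $X=Q^*HQ$ have rank $r$. By the covering property and \eqref{eq:factor}, some member $B$ of order $r$ has a nonzero minor. The rule makes this minor and all its successive predecessors positive. Their column spaces form a complete flag in that of $B$. Theorem \ref{thm:classic}(i), in a basis adapted to this flag, shows that $B^*XB=(QB)^*H(QB)$ is PD. Hence $H$ is PD and $X$ is PSD.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Any $m$ of the $v_j$ are independent by the Vandermonde formula, and $\mathcal L_m$ is nested by construction. The $D_{i,a,b}$ of order $r$ use the matrices $(v_j,\dots,v_{j+r-1})$ with
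\[
j=im-a,\qquad 1\le i\le m-r,\quad 0\le a\le r-1 .
\]
These are $r(m-r)$ distinct positive values of $j$. Together with $\Delta_r$, they make the list $r$-covering by Lemma \ref{lem:wronski}. Apply Proposition \ref{prop:char}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The bounds in each order follow from Lemma \ref{lem:cover} and Proposition \ref{prop:char}(i), which we proved for nonprincipal minors as well. To sum them, use
\[
\sum_{r=1}^m\{r(m-r)+1\}=\frac{m^3+5m}6,\qquad
\sum_{r=1}^{m-1}\frac{(r-1)(m-r-1)}4=\frac14\binom{m-1}3 .
\]
The upper bounds follow from Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quat}]
The Moore determinant of order $r$ is a real polynomial of degree $r$, vanishes exactly on singular matrices, and satisfies Theorem \ref{thm:classic}(i); see Alesker (2003, Section 1). So the proof of Proposition \ref{prop:char} applies with real $Q,H$ and quaternionic $B$. In place of \eqref{eq:factor}, use that $(QB)^*H(QB)$ is invertible when $QB$ and $H$ are. Lemma \ref{lem:cover} now gives the lower bound.

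For the upper bound, let $n_r=\lfloor(m-r)/4\rfloor+1$, and take generic vectors $w_{i,t}\in\HH^m$. Use the matrices
\[
(w_{i,-a},\dots,w_{i,b}),\qquad a,b\ge0,\quad r=a+b+1\le m,\quad 1\le i\le n_r .
\]
Since $n_r$ is nonincreasing, this list is nested as in Definition \ref{def:list}. Its length is $\sum_rrn_r=m^3/24+O(m^2)$. It remains to show that it is $r$-covering.

Fix $i$ and a real $Q$ of rank $r$. The vectors $u_t=Qw_{i,t}$ range freely over $\HH^r$. Suppose all $r$ intervals of length $r$ containing $0$ index right-linearly dependent vectors. Each of them contains a minimal dependent interval. A minimal dependent interval of length $l$ lies in at most $r-l+1$ intervals of length $r$. It also forces its last vector into the span of the preceding $l-1$, a condition of real codimension $4(r-l+1)$. Distinct minimal intervals have distinct last indices, so these codimensions add, to at least $4r$.

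The choices for which $QB$ is singular for all members of order $r$ therefore have codimension at least $4rn_r$. This exceeds $r(m-r)=\dim\mathrm{Gr}_r(\R^m)$, and the dimension count finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonneg}]
In both parts, a PSD matrix passes all the tests. We prove the converses.

For part (i), first consider matrices $X$ of norm one with at least two negative eigenvalues. They form a set of dimension less than $m+\beta m(m-1)/2$, and this number is at most $n(\beta+1)$. By Lemma \ref{lem:codim}, the product $E_X^n$ has codimension at least $n(\beta+1)$. By the dimension count, generic $A_1,\dots,A_n$ reject all these matrices.

Next let $X=Q^*HQ$ have rank $r$ and exactly one negative eigenvalue. Then $\det(H)<0$. If $X$ passes the tests, \eqref{eq:factor} gives $\det\{Q(A_j)_{1:m,1:r}\}=0$ for all $j$. For a fixed row space of $Q$, this condition has real codimension $\beta n$. The row spaces form a set of real dimension $\beta r(m-r)\le\beta m^2/4<\beta n$. The dimension count, applied for each $r$, shows that generic $A_1,\dots,A_n$ reject these matrices too.

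For part (ii), each pair $(x,y)$ contributes at most $4\{\lambda(x)+\lambda(y)\}$ sets. Hence
\[
|\mathcal S|\le8m\sum_{x=1}^{M+1}\lambda(x)\le8m(M+1)\{1+\log_2(M+1)\}=O(m^3\log m).
\]
Suppose $X$ has rank $r\ge1$ and passes the tests. Write $[x,y)$ for $\{x,\dots,y-1\}$. By Lemma \ref{lem:wronski} and \eqref{eq:factor}, there is an interval $K=[a,b)$ of length $r$, with $1\le a\le r(m-r)+1$, such that $G_{K,K}$ is invertible. Note that $K\subseteq1:M$.

\emph{Step 1: a chain of intervals.} Put $a_l=2^l\lceil a/2^l\rceil$ and $b_l=2^l\lfloor b/2^l\rfloor$. Let $h$ be the largest index with $a_h\le b_h$. Of two consecutive multiples of $2^h$, one is a multiple of $2^{h+1}$, so $a_h=b_h$. For $l=h-1,\dots,0$, enlarge $[a_{l+1},b_{l+1})$ to $[a_l,b_l)$ one element at a time, first on the right and then on the left. This gives a chain from the empty set to $K$.

Every interval $J=[x,y)$ at stage $l$ has $x=a_{l+1}$ or $y=b_l$. Thus $\max\{\lambda(x),\lambda(y)\}\ge2^l$. Also $x-a<2^{l+1}$ and $b-y<2^{l+1}$. Therefore
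\begin{equation}\label{eq:ahead}
J\cup\{j\}\in\mathcal S\quad\text{for every $J$ in the chain and every }j\in K\setminus J .
\end{equation}

\emph{Step 2: induction along the chain.} Suppose $G_{J,J}$ is PD, or $J$ is empty, and let $J'=J\cup\{j\}$ be the next interval. The Schur complement $Y$ of $G_{J,J}$ in $G_{K,K}$ is invertible. Applying \eqref{eq:ahead} to $J$ and to $J'$ gives
\[
Y_{j,j}\ge0,\qquad Y_{j,j}Y_{k,k}-|Y_{j,k}|^2\ge0\quad(k\in K\setminus J').
\]
If $Y_{j,j}=0$, then row $j$ of $Y$ is zero, which is impossible. So $Y_{j,j}>0$ and $G_{J',J'}$ is PD. By induction $G_{K,K}$ is PD. Hence $X$ has $r$ positive eigenvalues, and it is PSD because its rank is $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:family}]
For each non-PSD $X\in\mathcal X$, the set $E_X^{d+1}$ has codimension at least $d+1$ by Lemma \ref{lem:codim}. Apply the dimension count.
\end{proof}

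\begin{proof}[Proof of Theorem \ref{thm:lmi}]
\emph{Lower bound.} Let $e=d-1$, and write the set in Lemma \ref{lem:stack} as $T=\{q_1\ge0,\dots,q_s\ge0\}$ with $\deg q_l\le2$. Choose $\eta>0$ so small that all the functions $\|x\|^2-\eta q_l(x)$ are convex. For a large constant $c$, let
\[
S=\{(x,y)\in\R^e\times\R:\ \|x\|^2\le y\le c,\ \ \|x\|^2-\eta q_l(x)\le y\text{ for all }l\}.
\]
This set is compact and has nonempty interior. By Schur complements, each convex quadratic inequality is a linear matrix inequality. So $S=\{\theta:X(\theta)\text{ is PSD}\}$ for a block diagonal affine $X(\theta)$.

Suppose nonzero polynomials $g_1,\dots,g_N$ define $S$. Then the polynomials $\tilde g_i(x)=g_i(x,\|x\|^2)$ define $T$. By Lemma \ref{lem:stack}, at least $d(d-1)/2$ of them are nonzero. For $x\in T$, the point $(x,\|x\|^2)$ is on the boundary of $S$, so some $g_i$ vanishes there. Since $T$ contains $[e,e+1]^e$, some $\tilde g_i$ is identically zero. Hence $N\ge d(d-1)/2+1$.

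\emph{Upper bound.} We refine the usual induction on dimension by making the first exceptional set have codimension two. We use two known results.
\begin{itemize}
\item[(a)] The Br\"ocker--Scheiderer theorem (Bochnak et al., 1998, Sections 6.5 and 10.4). On a real algebraic set of dimension $k\ge1$, a finite system of strict polynomial inequalities is equivalent to one with $k$ members. A finite system of nonstrict ones is equivalent to one with $k(k+1)/2$ members.
\item[(b)] The \L ojasiewicz inequality (Averkov and Br\"ocker, 2012, Theorem 2.1). Let $Z$ be closed and semialgebraic, and let $h$ and $w\ge0$ be polynomials with $h=0$ on $Z\cap\{w=0\}$. Then $|h|^\nu\le pw$ on $Z$ for some integer $\nu\ge1$ and some positive polynomial $p$. Since $|h|\le1+h^2$, we may take $\nu$ odd.
\end{itemize}

The set $S=\{\theta:X(\theta)\text{ is PSD}\}$ is convex and basic closed. If it has no interior, it lies in a hyperplane. One inequality defines the hyperplane, and by (a), $d(d-1)/2$ more define $S$. Otherwise $S$ is the closure of its interior. From now on let $S$ be any nonempty basic closed set with this property.

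By (a), there are nonzero polynomials $f_1,\dots,f_d$ such that $O=\{f_1>0,\dots,f_d>0\}$ differs from $S$ by a nowhere dense set. Removing square factors preserves this property. Among such systems with each $f_i$ squarefree, choose one that minimizes $\deg F-\deg\operatorname{rad}F$. Here $F=f_1\cdots f_d$, and $\operatorname{rad}F$ is the product of its distinct irreducible factors.

We claim that $F$ is squarefree. Otherwise, say $f_1=gu$ and $f_2=gv$, with $g$ nonconstant and $u,v$ coprime. For all but finitely many $t>0$, the polynomial $u+tv$ is nonzero and coprime to $F$. Replace $(f_1,f_2)$ by $(g(u+tv),uv)$, which leaves $O$ unchanged, and remove square factors. This lowers $\deg F-\deg\operatorname{rad}F$ by $\deg g$, a contradiction.

Hence $\{F=0,\nabla F=0\}$ lies in a real algebraic set $V$ of dimension $d-2\ge1$. Since $S$ is the closure of its interior, $S=\overline O$, and all $f_i$ are nonnegative on $S$. Conversely, suppose all $f_i$ are nonnegative at a point outside $V$. At most one of them vanishes there, and its gradient is nonzero. So the point lies in $\overline O=S$. Thus the inequalities $f_i\ge0$ describe $S$ correctly outside $V$.

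By (a), $S\cap V$ is defined within $V$ by $(d-2)(d-1)/2$ inequalities $h_j\ge0$. Let $w\ge0$ be a polynomial with zero set $V$. Applying (b) on $S\cap\{h_j\le0\}$ gives a polynomial $h_j^{\nu_j}+p_jw$ that is nonnegative on $S$ and has the sign of $h_j$ on $V$. These polynomials and $f_1,\dots,f_d$ define $S$. Their number is $d+(d-2)(d-1)/2=d(d-1)/2+1$.
\end{proof}

\end{document}
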